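# Non-Convergence of Adaptive Stochastic Mirror Descent and a Sharp Threshold on the Cube

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study how fast adaptive stochastic mirror descent (AdMD) may forget its second moments when the mirror map is an entropy. We consider stepsizes of order $t^{-1/2}$, non-increasing momentum parameters below one, a positive initial second moment, and $\beta_{2,t}=1-c/t+O(t^{-2})$. For convex objectives with bounded stochastic subgradients on a compact convex set in $\mathbb R^d$, we prove that the best objective value tends to the optimum almost surely whenever $c(d-1)\le1$. On the cube with the Fermi–Dirac entropy and $d\ge3$, this condition is also necessary. For every such schedule with $c(d-1)>1$, we construct a convex Lipschitz function on which AdMD, started at the center and given exact gradients, converges to a non-optimal vertex. The same failure occurs on the simplex with the KL divergence when $d\ge4$ and $c(d-2)>1$. In particular, entropic diagonal AdaGrad solves every such problem on the square, but not on the three-dimensional cube.**

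***Index Terms*—Adam, AdaGrad, mirror descent, entropy, counterexample, convergence analysis.**

## I. Introduction

Adaptive methods such as AdaGrad [2] and Adam [3] give each coordinate its own stepsize, computed from an average of squared gradients. The hyperparameter $\beta_{2,t}$ determines how quickly this average forgets the past. A constant value can cause divergence, while the schedule $\beta_{2,t}\approx1-1/t$, which corresponds to AdaGrad, is safe on bounded Euclidean domains [2], [4].

Mirror descent [5], [6] adapts to the problem in another way, by replacing the Euclidean distance with a Bregman distance. Its standard examples are entropies on the simplex and the cube. These domains are bounded, but their Bregman distances blow up at the boundary.

Hu, Liu, Ji and Lei [1] combined the two ideas in the algorithm AdMD. For convex objectives they give the rate $O(T^{-1/2})$ with $\beta_{2,t}=1-t^{-2}$ or $\beta_{2,t}\equiv1-1/T$, and their mirror maps include the entropies. Both schedules forget only a bounded amount over the whole run. We ask how much more forgetting is possible, and in particular whether the AdaGrad schedule remains safe. For $\beta_{2,t}\approx1-c/t$ and stepsizes of order $t^{-1/2}$, our results are as follows.

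(1) For convex problems with bounded stochastic subgradients on a compact domain, the best iterate of AdMD approaches the optimal value if $c(d-1)\le1$. No bound on the Bregman distances is needed.

(2) This range cannot be enlarged on the cube when $d\ge3$. If $c(d-1)>1$, entropic AdMD converges to a non-optimal vertex of a fixed convex Lipschitz problem, even without noise. A similar example exists on the simplex for $d\ge4$ and $c(d-2)>1$. Hence no $c>0$ is safe in all dimensions.

**Outline.** Section II presents the algorithm and the convergence theorem. Section III gives the counterexample and the threshold. Section IV compares them with earlier work, and Section V concludes. All proofs are in the appendix.

## II. Adaptive Stochastic Mirror Descent with Entropic Maps

**Notations.** Vectors are boldface, $w_{t,i}$ is the $i$-th entry of $\mathbf w_t$, and $\mathbf 1$ is the all-ones vector. Squares and inequalities of vectors are entrywise. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

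### A. The algorithm

Let $\Omega\subset\mathbb R^d$ be compact and convex. The mirror map is $\Psi(\mathbf w)=\sum_iJ(w_i)$, where $J$ is continuous and $\sigma$-strongly convex on a compact interval containing all coordinates of points of $\Omega$. We assume that $J$ is differentiable at the coordinates of the iterates, and write
$$D_J(x,y)=J(x)-J(y)-J'(y)(x-y).$$

Starting from $\mathbf w_1$, $\mathbf m_0=\mathbf 0$ and $\mathbf v_0=c_0^2\mathbf 1$ with $c_0>0$, AdMD in the proximal form of [1, Section IV] computes
$$\mathbf m_t=\beta_{1,t}\mathbf m_{t-1}+(1-\beta_{1,t})\mathbf g_t,\qquad \mathbf v_t=\beta_{2,t}\mathbf v_{t-1}+(1-\beta_{2,t})\mathbf g_t^2,$$
$$\mathbf w_{t+1}=\arg\min_{\mathbf w\in\Omega}\Big\{\eta_t\langle\mathbf m_t,\mathbf w\rangle+\sum_i\sqrt{v_{t,i}}\,D_J(w_i,w_{t,i})\Big\}.\tag{1}$$

*Example 1:* In both cases below, the iterates stay in the relative interior.

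1) (Cube) Let $\Omega=[0,1]^d$ and $J(x)=x\log x+(1-x)\log(1-x)$. Then (1) is Algorithm 1 of [1]:
$$\nabla\Psi(\mathbf w_{t+1})=\nabla\Psi(\mathbf w_t)-\eta_t\mathbf m_t/\sqrt{\mathbf v_t}.$$

2) (Simplex) Let $\Omega=\{\mathbf w\ge0:\sum_iw_i=1\}$ and $J(x)=x\log x$. Then
$$w_{t+1,i}=w_{t,i}\exp\big(-\eta_t(m_{t,i}+\nu_t)/\sqrt{v_{t,i}}\big),$$
where the scalar $\nu_t$ makes the entries sum to one.

*Assumption 1 (schedule of index $c\ge0$):* The stepsizes are non-increasing with $\eta_t\asymp t^{-1/2}$. The parameters $\beta_{1,t}\in[0,1)$ are non-increasing. Moreover, $\beta_{2,t}\in(0,1)$ and
$$\Theta_t:=\prod_{s\le t}\beta_{2,s}^{-1}\asymp t^c.$$
If $c>0$, we also require $1-\beta_{2,t}\asymp1/t$.

The condition on $\beta_{2,t}\in(0,1)$ holds whenever $\beta_{2,t}=1-c/t+O(t^{-2})$. The choice $\beta_{2,t}=t/(t+1)$, $\eta_t=\eta/\sqrt{t+1}$ has $c=1$. It gives the AdaGrad stepsizes $\eta/(c_0^2+\sum_{s\le t}g_{s,i}^2)^{1/2}$.

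*Assumption 2:* The objective $f$ is convex and Lipschitz on $\Omega$, with minimizer $\mathbf w^*$ and minimum $f^*$. We have $\|\mathbf g_t\|_\infty\le G$, and the conditional mean of $\mathbf g_t$ given the past is a subgradient of $f$ at $\mathbf w_t$.

### B. Convergence up to the threshold

The first theorem counts the coordinates whose Bregman distances are allowed to grow.

*Theorem 1:* Let Assumptions 1 and 2 hold. Fix $n\in\{0,\dots,d\}$, $D'\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every $T$. If $d-n$ of the coordinates satisfy $\max_{t\le T}D_J(w_i^*,w_{t,i})\le D'$, then
$$\min_{t\le T}f(\mathbf w_t)-f^*\le C\,S_T^{-\frac1{1+c}}\log\frac{eS_T}{\delta},\qquad S_T=\sum_{t\le T}t^{-\frac{1+c(n-1)}2},\tag{2}$$
where $C$ is independent of $T$ and $\delta$. In particular, if $c(d-1)\le1$, then $\inf_tf(\mathbf w_t)=f^*$ almost surely.

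*Remark 1:* For $n=d$ there is no condition on the iterates. For $n=0$, as with the Euclidean map, (2) is $O(T^{-1/2}\log T)$ for every $c$. The same rate holds for every $n$ when $c=0$. This case includes the schedule $1-t^{-2}$ of [1], with its index shifted by one. It also includes $\beta_{2,t}\equiv1-1/T$, since the bound at time $T$ uses Assumption 1 only for $t\le T$. Our constant $C$ may grow exponentially with $n$.

## III. Main Results on Non-Convergence

*Theorem 2:* Let Assumption 1 hold, and start AdMD at the center of $\Omega$. Consider either

(a) the cube, with $d\ge3$ and $c(d-1)>1$; or

(b) the simplex, with $d\ge4$ and $c(d-2)>1$.

Then there are $\epsilon_0>0$ and a convex Lipschitz function $f:\mathbb R^d\to\mathbb R$, both depending on the hyperparameters, with the following properties. The function has a minimizer in the relative interior of $\Omega$ and is differentiable at every iterate. With $\mathbf g_t=\nabla f(\mathbf w_t)$, the iterates converge to a vertex of $\Omega$, and
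$$f(\mathbf w_t)-f^*\ge\epsilon_0\qquad\text{for all }t\ge1.$$

The running averages converge to the same vertex, so averaging does not help. Combining the two theorems gives the exact threshold.

*Corollary 1:* Let Assumption 1 hold on the cube with $d\ge3$, starting at the center. Then $\inf_tf(\mathbf w_t)=f^*$ almost surely for every problem satisfying Assumption 2 **if and only if**
$$c\le\frac1{d-1}.$$
For the AdaGrad schedule on a cube of any dimension, this guarantee holds if and only if $d\le2$.

The threshold can be understood through the weighted distance $\sum_i\sqrt{v_{t,i}}D_J(w_i^*,w_{t,i})$. While time grows by a factor $R$, forgetting shrinks each weight by $K=R^{c/2}$. If a weight is restored while its coordinate carries most of the distance, the distance is multiplied by $K$. Passing the distance through all $d$ coordinates therefore gives a net factor $K^{d-1}$. Meanwhile, the total stepsize grows by $\sqrt R$. The algorithm falls behind when $K^{d-1}\gg\sqrt R$.

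The main difficulty is to obtain this behavior from one convex function. Near a vertex, some coordinates are exponentially smaller than others. We use the largest coordinate as a clock that selects the gradients of the smaller ones. Two coordinates take turns as the clock, so no dimension is lost.

*Remark 2:* In case (a), all $v_{t,i}$ with $t\ge1$ exceed a constant that can be made arbitrarily large. The failure is therefore not caused by small denominators. It persists if $\sqrt{v_{t,i}}$ is replaced by $\sqrt{v_{t,i}}+\varepsilon$ for any fixed $\varepsilon>0$. Indeed, this changes the effective stepsizes by at most a factor of two, and the proof uses them only up to constant factors.

*Remark 3:* Theorem 1 of [1] involves a constant $D'$ bounding $D_J(w_i^*,w_{t,i})$, which is deduced there from the boundedness of the iterates. For entropies this deduction fails, and so does the resulting inequality [1, (11)]. To see this, take case (a) with $d=3$, the AdaGrad schedule and $\beta_{1,t}=\frac12t^{-1/2}$. Then $\sqrt{v_{t,i}}/\eta_t$ is non-decreasing and $O(\sqrt t)$, and $v_{t,i}$ is bounded below. The right side of [1, (11)] is thus $O(T^{-1/2})$ for any finite $D'$, while its left side is at least $\epsilon_0$.

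## IV. Discussions and Comparisons

The closest negative result is due to Orabona and Pál [7]. They proved that mirror descent with decreasing stepsizes can have linear regret when the Bregman distance is unbounded, including for the entropy. Fang et al. [8] removed this defect by stabilizing the update. The examples in [7] use losses that change over time. They cannot be turned into non-convergence on one convex Lipschitz function, where mirror descent with a common stepsize of order $t^{-1/2}$ converges [6]. Theorem 2 shows that coordinatewise stepsizes do make such a failure possible. To our knowledge, it is the first example of this kind for entropic maps, and the threshold in Corollary 1 is new.

The counterexamples to Adam in [4], [9] use constant hyperparameters with changing or noisy losses. Our example uses exact gradients and includes the AdaGrad schedule. Bolte and Pauwels [10] constructed a mirror map for which the iterates of mirror descent fail to converge. Here the mirror maps are the standard ones, and the iterates converge to a wrong point. Realizing prescribed gradients by a supremum of affine functions is a classical device [5]. Our addition is the alternating clock near a vertex.

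On the positive side, the usual regret bounds for adaptive mirror descent require bounded Bregman distances [2], [7]. Compensating for a changing metric by a product of growth factors is an idea from variable-metric analysis [11]. Liu et al. [12] analyze Euclidean AdaGrad on unbounded domains for smooth objectives by a related normalization. Theorem 1 combines this idea with the momentum identity of Alacaoglu et al. [13]. Theorem 2 shows that the resulting dependence on the dimension is real.

## V. Concluding Remark and Future Researches

We have determined the admissible forgetting index for entropic AdMD on cubes of dimension at least three. Several questions remain open.

First, we have not shown that the rate (2) is tight below the threshold, and we do not treat the square with $c>1$. Secondly, on the simplex we leave the range $1/(d-1)<c\le1/(d-2)$ unresolved. There, Theorem 1 with $n=d-1$ gives convergence along runs in which one coordinate stays away from zero, as it does in our example. Lastly, our objective is nonsmooth at the limiting vertex, and its gap $\epsilon_0$ is very small. Quantitative lower bounds for smooth objectives would be of interest.

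## Appendix

### A. Useful Lemmas

Put $b=\beta_{1,1}$ and
$$h_{t,i}=\sqrt{\Theta_tv_{t,i}},\qquad a_t=\eta_t\sqrt{\Theta_t},\qquad \alpha_{t,i}=\frac{a_t}{h_{t,i}}=\frac{\eta_t}{\sqrt{v_{t,i}}}.$$
The recursions and Assumption 1 give
$$h_{t,i}^2=c_0^2+\sum_{s\le t}\Theta_s(1-\beta_{2,s})g_{s,i}^2,\qquad a_t\asymp t^{\frac{c-1}2},\qquad a_t\lesssim(1+t-s)^{\frac c2}a_s\quad(s\le t),\tag{3}$$
$$\mathbf m_t=\sum_{s\le t}\omega_{t,s}\mathbf g_s,\qquad0\le\omega_{t,s}\le b^{t-s},\qquad\omega_{t,t}\ge1-b,\qquad\sum_s\omega_{t,s}\le1.\tag{4}$$
In particular, $h_{t,i}$ is non-decreasing in $t$. If $c>0$, then $\Theta_s(1-\beta_{2,s})\asymp s^{c-1}$.

We first prescribe a sequence $\mathbf g_t\in\mathbb R^n$ without reference to an objective. Define
$$y_{t,i}=\sum_{s<t}\alpha_{s,i}m_{s,i},\qquad\underline y_t=\min_iy_{t,i},\qquad\gamma_t=1+1/t.$$

*Lemma 1:* Let Assumption 1 hold with $n\ge3$ and $c(n-1)>1$. There are $\boldsymbol\lambda\in[1,\infty)^n$ and $\kappa,L>0$ such that, for arbitrarily large integers $t_*$, some sequence $(\mathbf g_t)$ has the following properties.

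(a) We have $\min_ig_{1,i}\ge\kappa t_*^{c/2}$. For $t\ge2$, $\|\mathbf g_t\|_\infty\le L$ and $\mathbf r_t:=\gamma_t\boldsymbol\lambda-\mathbf g_t\ge0$. Moreover, $\mathbf r_t=\mathbf 0$ for $2\le t<t_*$, and $\langle\mathbf g_t,\mathbf 1\rangle\le-1$ for $t\ge t_*$.

(b) We have $y_{t,i}\ge\kappa$ for $t\ge2$, $y_{t+1,i}>y_{t,i}$ for $t<t_*$, and $\underline y_t\ge\kappa\sqrt t$ for $t\ge t_*-1$.

(c) At each time $t\ge t_*-1$, every coordinate $i$ is of one of two types:

- *regular*: $r_{t,i}=0$ and $y_{t+1,i}-y_{t,i}\ge\kappa t^{-1/2}$;
- *hidden*: $\min\{y_{t,i},y_{t+1,i}\}\ge2\underline y_t$.

***Proof:*** We choose large parameters $W$, $R$ and $k_0$, in this order. The constants in $\lesssim$ and $\asymp$ depend only on the schedule and on $n$.

**Step 1: the sequence.** For $W\ge2$ and an integer $R$, put
$$K=R^{c/2},\qquad\lambda_1=\lambda_2=1,\qquad\lambda_j=K(K/W)^{j-2}\quad(3\le j\le n).$$
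Since $c(n-1)>1$, we can take $R$ so large that
$$\min\{K,\sqrt R\}\ge nW^2,\qquad\lambda_n\ge nW^2\sqrt R.\tag{5}$$
Then $nWK\le\lambda_j\le K^{n-1}$ for $j\ge3$. Let $N\ge K^{n+1}$ be a power of $R$. Set $t_k=R^k$ and $t_*=t_{k_0}$, and let $e_k\in\{1,2\}$ have the parity of $k$.

Put $\tau_i=t_{k_0-2}$ for $i=e_{k_0}$, and $\tau_i=t_{k_0-1}$ otherwise. Define
$$g_{1,i}=N\tau_i^{c/2},\qquad\mathbf g_t=\gamma_t\boldsymbol\lambda\quad(2\le t<t_*).$$
For $k\ge k_0$, divide the *cycle* $[t_k,t_{k+1})$ into
$$I_{k,j}=[(j-1)t_k,\,jt_k)\quad(2\le j<n),\qquad I_{k,n}=[(n-1)t_k,\,t_{k+1}).$$
Let $\theta_j=\lambda_{j+1}$ for $j<n$, and $\theta_n=nW$. On $I_{k,j}$, assign the gradients as follows.

- One coordinate is *drained*: $e_k$ if $j=2$, and $j$ if $j\ge3$. It receives $-N^2$ during the first $t_k/N^2$ steps, which we call a *burst*, and $-2\theta_j$ afterwards.
- If $j<n$, coordinate $j+1$ receives $\lambda_{j+1}$.
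- Every other coordinate receives $\gamma_t$ if its index is 1 or 2, and $W$ otherwise.

The entries sum to at most $-\theta_j+(n-1)W\le-1$. The rest of (a) is immediate, with $L=N^2$.

**Step 2: the effective stepsizes.** For a given coordinate $i$, let $\tau=t_k$ if its latest burst was in cycle $k$, and let $\tau=\tau_i$ before its first burst. Always $t/\tau\lesssim R^2$.

By (3), a burst in cycle $k$ adds $\asymp N^2t_k^c$ to $h_{t,i}^2$. The first gradient adds $\asymp N^2\tau_i^c$, which dominates $c_0^2$ for large $k_0$. These contributions increase geometrically, so the latest one dominates their sum. All other gradients have magnitude at most $2K^{n-1}$. They add
$$\lesssim K^{2n-2}t^c\le N^2K^{-4}t^c\lesssim N^2\tau^c.$$
Outside the bursts of coordinate $i$, we therefore have
$$v_{t,i}\asymp N^2(\tau/t)^c,\qquad\alpha_{t,i}\asymp\frac{t^{(c-1)/2}}{N\tau^{c/2}}.\tag{6}$$
Also $v_{t,i}\gtrsim K^{2n-2}$ for all $t\ge1$, as used in Remark 2.

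Write
$$U_k=\frac{\sqrt{t_k}}N,\qquad\Gamma(t,\tau)=\frac{\sqrt t}N\Big(\frac t\tau\Big)^{c/2},$$
so that $\Gamma(t_k,t_{k-l})=K^lU_k$. Over a burst-free interval ending at $t$, the sum of the $\alpha_{s,i}$ is $\lesssim\Gamma(t,\tau)$. It is $\asymp\Gamma(t,\tau)$ if the interval has length $\gtrsim t$.

At the $l$-th step of a burst in cycle $k$, we have $v_{t,i}\gtrsim lN^4/t_k$, and so $\alpha_{t,i}|g_{t,i}|\lesssim l^{-1/2}$. The sum over the burst is thus $\lesssim U_k$.

**Step 3: the drains are small.** Let $P_{t,i}$ and $Q_{t,i}$ be the sums of $\alpha_{s,i}|g_{s,i}|$ over the times $s<t$ with $g_{s,i}>0$ and $g_{s,i}<0$, respectively. By (3) and (4), the coefficient of $g_{s,i}$ in $y_{t,i}$ lies between $(1-b)\alpha_{s,i}$ and $C\alpha_{s,i}$. Hence
$$(1-b)P_{t,i}-CQ_{t,i}\le y_{t,i}\le CP_{t,i}.$$

We match each drain with a separate, earlier increase of $P$.

- Coordinate $e_k$ gains $\gtrsim K^2U_k$ in $P$ on $[t_k/2,t_k)$. Its drain adds $\lesssim\lambda_3U_k=K^2U_k/W$ to $Q$.
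- Coordinate $j\ge3$ gains $\gtrsim\lambda_jKU_k$ in $P$ on $I_{k,j-1}$. If $j<n$, its drain adds $\lesssim\lambda_{j+1}U_k=\lambda_jKU_k/W$ to $Q$.
- The drain of coordinate $n$ adds $\lesssim nWK\sqrt R\,U_k$ to $Q$. By (5), this is at most $\lambda_nKU_k/W$.

Thus $Q_{t,i}\lesssim P_{t,i}/W$. For large $W$, we obtain
$$y_{t,i}\asymp P_{t,i}.\tag{7}$$

**Step 4: the hidden coordinates.** Let $k\ge k_0-1$, and let $t\in[2nt_k,2nt_{k+1})$ with $t\ge t_*$. Put
$$E=K^2U_k+\Gamma(t,t_k).$$
After the first step, which contributes $O(1)$, the gradients of coordinate $e_k$ are at most 2. Its earlier intervals between bursts contribute a geometric sum $\lesssim K^2U_k$. The current interval contributes $\lesssim\Gamma(t,t_k)$. So, for large $k_0$,
$$P_{t,e_k}\lesssim E.\tag{8}$$

We claim that
$$P_{t,j}\gtrsim WE\quad(j\ge3),\qquad P_{t,e_{k+1}}\gtrsim WE\quad\text{if }t\ge t_{k+1}.\tag{9}$$
If $t\ge t_{k+1}$, then $E\lesssim K^2U_k+KU_{k+1}\lesssim K^2U_{k+1}/W$, and Step 3 gives the second claim.

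For the first claim with $k=k_0-1$, the interval $[t_*/2,t_*)$ gives $P_{t,j}\gtrsim\lambda_jKU_{k_0}\gtrsim WE$. Now let $k\ge k_0$. Step 3 gives $P_{t,j}\gtrsim\lambda_jKU_k\ge WK^2U_k$, so it remains to compare $P_{t,j}$ with $W\Gamma(t,t_k)$. Put $t'=\min\{t,t_{k+1}\}$, so that $t'\asymp t$.

- If $j<n$, coordinate $j$ receives $W$ throughout $[t'/2,t')\subset I_{k,n}$. This gives $P_{t,j}\gtrsim W\Gamma(t,t_k)$.
- If $j=n$, then (5) gives $\lambda_nKU_k\ge W\Gamma(t_{k+1},t_k)\gtrsim W\Gamma(t,t_k)$.

This proves (9). Now fix $W$ large enough, and recall that $P_{t,i}$ is non-decreasing in $t$. By (7)–(9), every $j\ge3$ is hidden for $t\ge t_*$, and $e_k$ is hidden for $t\in[t_k,2nt_k)$, $k\ge k_0$.

**Step 5: the remaining assertions.** In all other cases with $t\ge t_*-1$, we have $r_{t,i}=0$. Any negative gradient of coordinate $i$ then occurred at least $t_*$ steps earlier. By (4), for large $k_0$,
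$$m_{t,i}\ge1-b-\frac{N^2b^{t_*}}{1-b}\ge\frac{1-b}2.$$
Also $\alpha_{t,i}\gtrsim t^{-1/2}/N$ by (6). These coordinates are therefore regular, which proves (c).

Before $t_*$, all gradients are positive, so each $y_{t,i}$ increases. The first step gives $P_{t,i}\gtrsim1$ for $t\ge2$. For $k\ge k_0$, the interval $[t_k/2,t_k-1)$ gives $P_{t_k-1,i}\gtrsim U_k$ for $i=1,2$. The other coordinates obey the same bound, by (9) or, at time $t_*-1$, directly. Together with (7), this proves (b), with $\kappa$ independent of $k_0$. ■

We next feed this sequence to (1), starting at the center. On the cube we take $d=n$. On the simplex we take $d=n+1$ and $g_{t,d}=0$. Let $\mathbf x_t$ consist of the first $n$ coordinates of $\mathbf w_t$, and define the clock
$$M_t=\langle\boldsymbol\lambda,\mathbf x_t\rangle.$$

*Lemma 2:* There is a constant $C$ such that the following holds for all sufficiently large $t_*$ in Lemma 1. We have $\mathbf x_t\to\mathbf 0$, and $x_{t,i}\le x_{1,i}-1/C$ for $t\ge2$. The sequence $M_t$ is strictly decreasing, and for $t\ge t_*-1$,
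$$M_t-M_{t+1}\ge\frac{M_t}{C\sqrt t},\qquad\langle\mathbf r_t,\mathbf x_t\rangle\le Ce^{-\kappa\sqrt t}M_t.\tag{10}$$

***Proof:*** Constants may now depend on $\boldsymbol\lambda,\kappa,L$, but not on $t_*$. On the cube, let $\tilde{\mathbf x}=\mathbf x_{t+1}$. On the simplex, let $\tilde x_i=x_{t,i}e^{y_{t,i}-y_{t+1,i}}$, which is the update before normalization. Set
$$\Delta=\langle\mathbf 1,\mathbf x_t-\tilde{\mathbf x}\rangle,\qquad\Delta'=\langle\boldsymbol\lambda,\mathbf x_t-\tilde{\mathbf x}\rangle.$$
Suppose for the moment that
$$x_{t,i}\asymp e^{-y_{t,i}},\qquad\tilde x_i\asymp e^{-y_{t+1,i}}.\tag{11}$$
If $t<t_*$, every coordinate decreases, so $0<\Delta\le\Delta'$.

If $t\ge t_*-1$, then $M_t\asymp e^{-\underline y_t}$. A hidden coordinate satisfies
$$x_{t,i}+\tilde x_i\lesssim e^{-2\underline y_t}\lesssim e^{-\kappa\sqrt t}M_t.$$
This gives the second bound in (10). A regular coordinate satisfies $x_{t,i}-\tilde x_i\gtrsim t^{-1/2}x_{t,i}$. A coordinate attaining $\underline y_t$ is regular and has size $\asymp M_t$. For large $t_*$, the regular terms therefore dominate the hidden ones, and
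$$t^{-1/2}M_t\lesssim\Delta\le2\Delta'.\tag{12}$$

On the cube, $x_{t,i}=1/(1+e^{y_{t,i}})$ with $y_{t,i}\ge0$. So (11) holds and $M_t-M_{t+1}=\Delta'$. The lemma follows from (12) and Lemma 1(b).

On the simplex, put $\zeta_t=\log(w_{t+1,d}/w_{t,d})$. Since $m_{t,d}=0$ and $h_{t,d}=c_0$, the update reads
$$x_{t+1,i}=\tilde x_i\exp(c_0\zeta_t/h_{t,i}).$$
Here $c_0/h_{t,i}\le\chi:=c_0/\min_{j\le n}h_{1,j}$, and $\chi\to0$ as $t_*\to\infty$ by Lemma 1(a).

We show by induction that $\zeta_t>0$. If $\zeta_s>0$ for all $s<t$, then $w_{t,d}\ge1/d$ and $\sum_{s<t}\zeta_s\le\log d$. Hence
$$d^{-1}e^{-y_{t,i}}\le x_{t,i}\le d^{\chi-1}e^{-y_{t,i}}.\tag{13}$$
This implies (11), and so $\Delta>0$. The total mass after the update is increasing in $\zeta_t$ and equals $1-\Delta$ at $\zeta_t=0$. Thus $\zeta_t>0$ and $w_{t,d}(e^{\zeta_t}-1)\le\Delta$. This completes the induction and gives $\zeta_t\le d\Delta$.

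For small $\chi$, it follows that
$$M_{t+1}\le e^{\chi\zeta_t}(M_t-\Delta')\le M_t-\Delta'+C\chi\Delta\le M_t-\Delta'/2.$$
The lemma now follows from (12), (13) and Lemma 1(b). ■

### B. Proofs of main results

***Proof of Theorem 1:*** Write
$$B_{t,i}=D_J(w_i^*,w_{t,i}),\qquad A_t=\langle\mathbf m_t,\mathbf w_t-\mathbf w^*\rangle,\qquad q_t=a_t^2\sum_i\frac{m_{t,i}^2}{h_{t,i}}.$$
We have $c_0\le h_{t,i}\lesssim t^{c/2}$ and $|A_t|\lesssim1$.

Multiply the objective in (1) by $\sqrt{\Theta_t}$. Its optimality condition, tested at $\mathbf w_t$, gives
$$a_t\langle\mathbf m_t,\mathbf w_t-\mathbf w_{t+1}\rangle\ge\sigma\sum_ih_{t,i}(w_{t+1,i}-w_{t,i})^2.$$
By the Cauchy–Schwarz inequality,
$$0\le a_t\langle\mathbf m_t,\mathbf w_t-\mathbf w_{t+1}\rangle\le q_t/\sigma.\tag{14}$$
Testing at $\mathbf w^*$ instead, and using the three-point identity and (14), gives
$$a_tA_t\le\sum_ih_{t,i}(B_{t,i}-B_{t+1,i})+q_t/\sigma.\tag{15}$$

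By (4), $m_{t,i}^2\le\sum_{s\le t}b^{t-s}g_{s,i}^2$. Using (3) and the monotonicity of $h_{t,i}$, we get
$$\sum_{s\le t}q_s\lesssim\sum_i\sum_{s\le t}\frac{s^{c-1}g_{s,i}^2}{h_{s,i}}\lesssim t^{c/2}\log(et).\tag{16}$$
For $c=0$, the last step uses $h_{s,i}\ge c_0$. For $c>0$, each summand is $\lesssim(h_{s,i}^2-h_{s-1,i}^2)/h_{s,i}\le2(h_{s,i}-h_{s-1,i})$.

Let $\mu_s=\beta_{1,s}/(1-\beta_{1,s})$ and $A_0=0$. As in [13],
$$\langle\mathbf g_s,\mathbf w_s-\mathbf w^*\rangle=A_s+\mu_s(A_s-A_{s-1})+\mu_s\langle\mathbf m_{s-1},\mathbf w_{s-1}-\mathbf w_s\rangle,$$
where the last term is zero for $s=1$. Multiply by $a_s$ and sum over $s\le t$.

The sequence $a_s\mu_s$ is the product of the non-increasing sequence $\eta_s\mu_s$ and the increasing sequence $\sqrt{\Theta_s}$. Its total variation up to time $t$ is therefore $\lesssim t^{c/2}$. By summation by parts, the middle terms contribute $\lesssim t^{c/2}$. By (14) and (16), the last terms contribute $\lesssim t^{c/2}\log(et)$.

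Next, $\sum_{s\le t}a_s^2\lesssim t^c\log(et)$. Apply the Azuma–Hoeffding inequality at each $t$ with failure probability $\delta/(2t^2)$. By convexity, with probability at least $1-\delta$, for all $t$,
$$\sum_{s\le t}a_s\big(f(\mathbf w_s)-f^*\big)\le\sum_{s\le t}a_sA_s+Ct^{c/2}\log(et/\delta).\tag{17}$$
We work on this event.

Fix $T$, and let $\mathcal N$ be the set of the $n$ unrestricted coordinates. For $i\notin\mathcal N$ and $t\le T$, summation by parts gives
$$\sum_{s\le t}h_{s,i}(B_{s,i}-B_{s+1,i})\le D'h_{t,i}\lesssim t^{c/2}.$$
Put
$$X_s=\sum_{i\in\mathcal N}h_{s,i}(B_{s,i}-B_{s+1,i}),\qquad\epsilon=\min\Big\{1,\ \min_{t\le T}f(\mathbf w_t)-f^*\Big\}.$$
The objective gap is bounded, so it suffices to bound $\epsilon$. We may assume $\epsilon>0$. Combining (15)–(17), for $t\le T$,
$$\sum_{s\le t}\Big(X_s-\frac\epsilon2a_s\Big)\ge C^{-1}\epsilon\,t^{\frac{1+c}2}-Ct^{c/2}\log(et/\delta).$$
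Let $\ell=\log(e/(\epsilon\delta))$. The right side can be negative only if $\sqrt t\lesssim\epsilon^{-1}\log(et/\delta)$. This forces $\log(et/\delta)\lesssim\ell$ and $\sqrt t\lesssim\ell/\epsilon$. Hence every partial sum is at least $-\Lambda$, where $\Lambda=C\epsilon^{-c}\ell^{1+c}$.

Define $\Pi_t=\prod_{i\in\mathcal N}(h_{t,i}/c_0)$. It is non-decreasing, and $1\le\Pi_t\lesssim t^{cn/2}$. Summation by parts gives
$$\sum_{t\le T}\frac{X_t-\epsilon a_t/2}{\Pi_t}\ge-\Lambda.$$
On the other hand, $h_{t,i}/\Pi_t$ is non-increasing and at most $c_0$ for each $i\in\mathcal N$. Therefore
$$\sum_{t\le T}\frac{X_t}{\Pi_t}\le c_0\sum_{i\in\mathcal N}B_{1,i}\lesssim1.$$
Since $a_t/\Pi_t\gtrsim t^{-(1+c(n-1))/2}$, we obtain $\epsilon S_T\lesssim\epsilon^{-c}\ell^{1+c}$.

If $\epsilon\ge1/S_T$, then $\ell\le\log(eS_T/\delta)$ and (2) follows. Otherwise (2) is immediate. Finally, $S_T\to\infty$ when $n=d$ and $c(d-1)\le1$. Letting $\delta\to0$ proves the almost sure statement. ■

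***Proof of Theorem 2:*** Take $n=d$ in case (a) and $n=d-1$ in case (b). Use Lemmas 1 and 2 with $t_*$ large. We construct $f$ as a function of the first $n$ coordinates $\mathbf x$.

For $t\ge2$, define
$$\xi_t=\frac{M_t+M_{t+1}}2,\qquad o_t=\sum_{s\ge t}(\gamma_s-\gamma_{s+1})\xi_s,\qquad\ell_t(M)=\gamma_tM-o_t.$$
Then $o_t>0$, $o_t\to0$, and
$$\ell_t(M)-\ell_{t+1}(M)=(\gamma_t-\gamma_{t+1})(M-\xi_t).$$
Both $\gamma_t$ and $M_t$ are strictly decreasing. Telescoping this identity gives, for all $s\ge2$ with $s\ne t$,
$$\ell_t(M_t)-\ell_s(M_t)\ge\phi_t:=\frac12\min_{l\in\{t-1,t\}}(\gamma_l-\gamma_{l+1})(M_l-M_{l+1})>0.$$
For $t\ge t_*$, (10) shows that $\phi_t\gtrsim t^{-5/2}M_t$. Hence $\langle\mathbf r_t,\mathbf x_t\rangle\le\phi_t/2$ when $t_*$ is large. The same inequality holds for $2\le t<t_*$, because $\mathbf r_t=\mathbf 0$ there.

Define
$$p_t(\mathbf x)=\langle\mathbf g_t,\mathbf x\rangle-o_t=\ell_t(\langle\boldsymbol\lambda,\mathbf x\rangle)-\langle\mathbf r_t,\mathbf x\rangle,\qquad F=\sup_{t\ge2}p_t.$$
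The function $F$ is convex and Lipschitz, and $F(\mathbf 0)=0$. Since $\mathbf r_s\ge0$ and $\mathbf x_t\ge0$, for every $s\ne t$,
$$p_t(\mathbf x_t)\ge\ell_s(M_t)+\phi_t/2\ge p_s(\mathbf x_t)+\phi_t/2.$$
The slopes are uniformly bounded, so $F=p_t$ in a neighborhood of $\mathbf x_t$. Letting $s\to\infty$ in the first inequality also gives $F(\mathbf x_t)\ge M_t>0$.

To account for the first step, put
$$p_1(\mathbf x)=\langle\mathbf g_1,\mathbf x-\mathbf x_1\rangle+nL+1.$$
Then $p_1(\mathbf x_1)=nL+1>F(\mathbf x_1)$. At $\mathbf 0$ and at each $\mathbf x_t$ with $t\ge2$, Lemmas 1(a) and 2 give
$$p_1\le-\kappa t_*^{c/2}/C+nL+1<0$$
for large $t_*$. Thus $f_0=\max\{p_1,F\}$ is positive and differentiable at every $\mathbf x_t$, with gradient $\mathbf g_t$. Also $f_0(\mathbf 0)=0$.

It remains to show that $\mathbf 0$ is not optimal. For $t\ge t_*$ and $\rho>0$, Lemma 1(a) gives $p_t(\rho\mathbf 1)\le-\rho$. The finitely many pieces with $t<t_*$ are negative at $\mathbf 0$. Hence, for some $\rho\in(0,1/n)$,
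$$-\epsilon_0:=f_0(\rho\mathbf 1)<0.$$

Let $f=\max\{f_0,-\epsilon_0\}$. Its minimum $-\epsilon_0$ is attained at the point with $\mathbf x=\rho\mathbf 1$, which lies in the relative interior of $\Omega$. Near each iterate, $f$ agrees with $f_0$. By induction, AdMD with exact gradients of $f$ produces precisely the iterates of Lemma 2. They converge to the vertex $\mathbf x=\mathbf 0$ and satisfy $f(\mathbf w_t)>0=f^*+\epsilon_0$ for all $t$. ■

***Proof of Corollary 1:*** Sufficiency is Theorem 1 with $n=d$, and necessity is Theorem 2(a). For the AdaGrad schedule, $c=1$, so Theorem 1 covers $d\le2$ and Theorem 2(a) covers $d\ge3$. ■
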